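# Monte Carlo Superposition: Optimal Stitching of Non-Markovian Data in MDPs from a Memoryless State-Action Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo (MC) critics avoid bootstrapping in offline goal-conditioned RL, but they need not obey the Bellman equation when the demonstrator has memory. We ask whether they still determine an optimal policy. In finite MDPs, stochastic or not, they do on the support of the data, provided the hindsight goal includes the action and is sampled at a geometric lag. For every history-dependent demonstrator, this memoryless critic $N$ satisfies $\|I-N\|\le\sqrt\gamma$ in the $L^2$ norm of the data. A convex program over the state-action space therefore turns an $\varepsilon$-accurate critic into a policy within $16\sqrt C\varepsilon/(1-\gamma)^2$ of every policy with coverage coefficient $C$. This order is optimal even for Markovian data. Given a finite class containing the true dynamics, hindsight pairs suffice without any model of the demonstrator.

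Three nearby designs fail. With state-only goals, every decoder of the critic can be exponentially suboptimal, even under deterministic dynamics. Every non-geometric lag law can hide the optimal action. Finally, greedy maximization of a history-conditioned critic can fail for every memory architecture, unless it relies on contexts of exponentially small probability.

## 1 Introduction

Many offline goal-conditioned RL (GCRL) methods replace temporal-difference learning with an MC critic, which models a future state sampled from the same trajectory (Eysenbach et al., 2022; Ghugare & Eysenbach, 2025). QHyer (Lei et al., 2026) applies this idea to non-Markovian "play" data. It fits the critic with a normalizing flow, conditions the policy on high Q-values, and tracks history with an attention-Mamba backbone. Its guarantee assumes deterministic dynamics, and its benchmark is a Q-conditioned behavior policy rather than an optimal one. This leaves the underlying question open: *does an MC critic of non-Markovian data contain enough information to act optimally?*

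For a Markovian demonstrator the answer is classical, because the critic is a resolvent of the transition matrix and can be inverted (Dayan, 1993). Memory breaks this argument. An action now also reveals what the demonstrator intends to do later, and the critic credits the action with those later choices.

We show that this confounding imposes two limitations. A critic over future *states* can lose the optimal policy entirely (Theorem 3.1). Conditioning the critic on history does not make greedy maximization safe unless exponentially rare contexts are used (Theorem 3.2).

Our main result is that the demonstrator's memory need not be modeled at all. If the hindsight goal is a state-action pair, the occupancy of every covered policy is a signed combination of the rows of the memoryless critic. The coefficients are bounded in terms of the horizon and coverage alone (Theorem 3.3). We call the resulting method **Monte Carlo Superposition (MCS)**. It competes with every covered policy in stochastic MDPs, and its worst-case sensitivity to critic error is optimal up to a constant (Theorem 3.4). No bound on the memory length or mixing time is needed.

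## 2 Background

### 2.1 Offline GCRL

An MDP has a finite state set $\mathcal S$, a finite set $\mathcal Z$ of state-action pairs $z=(s,a)$, a kernel $P$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A *task* is an initial law $\rho$ and a known reward $r:\mathcal Z\to[0,1]$. Reaching a goal $g$ corresponds to $r=\mathbf 1[s=g]$. A policy has occupancy and normalized value

$$d^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi(z_t=z),\qquad J(\pi)=\langle d^\pi,r\rangle\in[0,1].$$

The demonstrator $\beta$ has its own initial law and may use the whole history and private memory. We require only that its trajectories satisfy

$$\Pr(s_{t+1}=\cdot\mid z_0,\dots,z_t)=P(\cdot\mid z_t).\tag{1}$$

### 2.2 Monte Carlo Critics

Draw $T$ and $K$ independently of each other and of the trajectory, each equal to $k\ge0$ with probability $(1-\gamma)\gamma^k$. We call $(z_T,z_{T+K})$ a *hindsight pair*, and write $\mu$ for the law of $z_T$. The *state-goal critic* and the *state-action critic* are

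$$Q^\beta(g\mid z)=\Pr(s_{T+K+1}=g\mid z_T=z),\qquad N(y\mid z)=\Pr(z_{T+K}=y\mid z_T=z).$$

The first is the density that QHyer estimates. Neither takes history as input. The *coverage coefficient* of a policy is

$$C_\pi=\sum_z d^\pi(z)^2/\mu(z)\le\max_z d^\pi(z)/\mu(z),$$

and $\pi$ is *covered* if $C_\pi<\infty$.

## 3 MCS: Optimal Stitching from a Monte Carlo Critic

### 3.1 Limitation 1: State Goals Can Erase the Optimal Policy

On Markovian data, $(\mu,Q^\beta)$ determines $N$, because the future action depends only on the future state. With memory, an exact state-goal critic can be insufficient however it is used.

**Theorem 3.1 (State goals are insufficient).** *For every integer $H\ge2$ there is a finite family of deterministic MDPs, each with a demonstrator, such that:*

1. *All members have the same states, actions, goal-reaching task and pair $(\mu,Q^\beta)$.*
2. *Each member has an optimal policy with $J\ge1/16$ and coverage coefficient at most $3H^3$.*
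3. *Every policy, including randomized and history-dependent ones, has $J\le(3/4)^H$ in some member.*

This applies to any method that sees the data only through the law of $(z_T,s_{T+K+1})$. Memoryless flow and contrastive critics are examples, whatever planner is placed on top of them.

### 3.2 Limitation 2: History Does Not Repair Greedy Maximization

A natural remedy is to give the critic memory. A *summary* is any countably valued, possibly randomized, function $x_t$ of $(s_0,a_0,\dots,s_t)$. This includes windows, attention and Mamba states of any size at finite precision.

A *context* is a value of $(s_t,x_t)$, and its *mass* is the probability that a demonstration visits it. The *greedy policy* maximizes the exact MC probability of the goal given the context and the action.

**Theorem 3.2 (Every summary needs rare contexts).** *For each $\delta\in(0,1/3)$ there is $c>0$ with the following property. For every large integer $H$, there are a stochastic MDP with $H+3$ states and a demonstrator mixing two Markov policies such that:*

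1. *The demonstrator reaches the goal with probability at least $1-\delta$.*
2. *For every summary, the probability that the greedy policy reaches the goal while visiting only contexts of mass at least $e^{-cH}$ is at most $\delta$.*

With the full history and exact values, greedy improvement is valid. The theorem shows that its success can rest on contexts that a dataset of size $e^{o(H)}$ is unlikely to contain. It does not exclude correct extrapolation to them by a parametric model.

### 3.3 State-Action Goals and Signed Superposition

MCS uses $N$ in place of $Q^\beta$. It also combines rows of the critic instead of selecting one. For $m\in\mathbb R^{\mathcal Z}$, write $mN=\sum_z m(z)N(\cdot\mid z)$. Call $m$ *admissible* if $\sum_a m(s,a)=\rho(s)$ for every $s$.

**Why Signed Weights Stitch.** Each row of $N$ is a discounted flow through the true MDP. Adding one row at a state and subtracting another replaces one continuation by another and preserves flow conservation. Further replacements can cancel the later choices that were correlated with the first action. The difficulty is to show that these corrections stay bounded for every demonstrator.

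### 3.4 Training and Inference

**Training.** Fit a joint model $\hat\mu(z)\hat N(y\mid z)$ to hindsight pairs. Let $e_0(z)$ be the total variation distance between $\hat N(\cdot\mid z)$ and $N(\cdot\mid z)$, with $e_0(z)=1$ if $\mu(z)=0$. The model is *$\varepsilon$-accurate* if

$$\sum_z\hat\mu(z)e_0(z)^2\le\varepsilon^2\qquad\text{and}\qquad\sum_z\Big(\sqrt{\hat\mu(z)}-\sqrt{\mu(z)}\Big)^2\le\varepsilon^2 .$$

**Inference.** Given a task and $\varepsilon>0$, define the norm

$$\operatorname{pen}(m)=\max\Big\{\sum_z|m(z)|e(z):\ 0\le e\le1,\ \sum_z\hat\mu(z)e(z)^2\le\varepsilon^2\Big\}.$$

Over admissible $m$ and probability vectors $d$ on $\mathcal Z$, maximize the concave function

$$\Phi(m,d)=\langle d,r\rangle-H\|d-m\hat N\|_1-2H\operatorname{pen}(m).\tag{2}$$

Return $\hat\pi(a\mid s)\propto d(s,a)$, chosen arbitrarily at states of zero mass. One fitted model serves all tasks.

### 3.5 Theoretical Analysis

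**Setup.** Write $(Nf)(z)=\sum_yN(y\mid z)f(y)$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. All upper bounds below hold for every demonstrator satisfying (1).

**Theorem 3.3 (Superposition).**

1. *For every $f$, $\|f-Nf\|_\mu\le\sqrt\gamma\,\|f\|_\mu$. Hence $N$ is invertible on $L^2(\mu)$ with $\|N^{-1}\|\le2H$, and $P=N^{-1}Q^\beta$ on the support of $\mu$.*
2. *Every covered policy satisfies $d^\pi=m^\pi N$ for an admissible $m^\pi$ with $\sum_z m^\pi(z)^2/\mu(z)\le4H^2C_\pi$.*
3. *Conversely, if $m$ is admissible and supported on the data, and $mN\ge0$, then $mN$ is the occupancy of a stationary Markov policy.*

**Theorem 3.4 (Optimal stitching, with a matching lower bound).**

1. *If the model is $\varepsilon$-accurate, then for every task and every covered policy $\pi$,*
$$J(\pi)-J(\hat\pi)\le16H^2\sqrt{C_\pi}\,\varepsilon .$$
2. *Suppose a finite class $\mathcal V$ contains the law of a hindsight pair. With probability at least $1-\delta$, maximum likelihood on $n$ independent pairs is $\varepsilon$-accurate for $\varepsilon^2=2\log(|\mathcal V|/\delta)/n$.*
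3. *Let $H\ge4$, $C\ge4$ and $\varepsilon>0$. There are two MDPs with a common task and a common Markovian demonstrator, and one model that is $\varepsilon$-accurate for both. Each has an optimal policy with coverage coefficient at most $C$. Every policy is at least $\frac1{36}\min\{1,H^2\sqrt C\varepsilon\}$ suboptimal in one of them.*

Thus the demonstrator's memory changes the worst-case cost of critic error by at most a universal constant. Part 2 still depends on the demonstrator, since the density to be fitted may be complicated. The next result removes that dependence.

**Theorem 3.5 (No model of the demonstrator is needed).** *Let $\mathcal P$ be a finite class of kernels containing $P$, and let $\Pi$ be a finite class of stationary Markov policies. Fix a task. From $n$ independent hindsight pairs, with $T$ and $K$ unobserved, one can compute $\hat\pi$ such that, with probability at least $1-\delta$, every covered $\pi\in\Pi$ satisfies*

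$$J(\pi)-J(\hat\pi)\le12H^2\sqrt{C_\pi\log(2|\mathcal P||\Pi|/\delta)/n}.$$

If $\Pi$ consists of one optimal policy for each kernel in $\mathcal P$, the comparison includes a true optimal policy whenever that policy is covered.

**Theorem 3.6 (Geometric lags are necessary).** *Let $K$ instead have law $(p_k)_{k\ge0}$, and suppose no $\lambda$ satisfies $p_{k+1}=\lambda p_k$ for all $k\ge1$. Then there are two five-state MDPs, each with a demonstrator, that have the same law of hindsight pairs. For a common task, their optimal policies are covered and their unique optimal first actions differ.*

Examples include a fixed lag of at least two, and a uniform lag on $\{1,\dots,k\}$ with $k\ge2$.

**What the State-Goal Critic Still Gets Right.** Let $\bar\beta(a\mid s)\propto\mu(s,a)$ be the memoryless clone of the demonstrator, and let $A$ be its true advantage function. The MC action value is $Q_{\rm MC}=H\,Nr$. For goal rewards, $Q^\beta$ determines it.

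**Corollary 3.7 (Half of the first-order gain).** *Let $\rho$ be the demonstrator's initial law, and let $\pi_\eta\propto\bar\beta\exp(\eta Q_{\rm MC})$. Then $\frac{d}{d\eta}J(\pi_\eta)\big|_{\eta=0}\ge\frac12\|A\|_\mu^2$. Using the true action value of $\bar\beta$ instead gives $\|A\|_\mu^2$.*

So a small exponential tilt points uphill, although greedy maximization can fail. All proofs are in Appendix C.

## 4 Conclusion

In a finite MDP, a memoryless MC critic over geometric state-action goals supports optimal stitching among covered policies, whatever memory the demonstrator has. State-only goals, non-geometric lags and greedy extraction each lose this guarantee.

**Limitations and future work.** Program (2) has $2|\mathcal Z|$ variables, and Theorem 3.5 searches a model class. Both perform planning, and we give neither a scalable implementation nor experiments. We claim no advantage over methods that fit individual transitions, which are not confounded under (1). The lower bound in Theorem 3.4 concerns critic error, so the optimal power of $H$ in the sample bounds remains open. Hidden state in the environment is not covered.

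## A Related Work

**Stitching with Supervised Objectives.** Ghugare et al. (2024) explain why outcome-conditioned imitation need not stitch. Liu et al. (2025) and Lei et al. (2026) prove convergence to policies conditioned on the best in-distribution outcome. Liu et al. also reach the optimal in-distribution policy with a multi-step extension. Russo (2026) analyzes success conditioning as conservative improvement. Divide-and-conquer methods compose learned values (Park et al., 2026), and Chowdhury et al. (2026) add one-step backups for stochastic dynamics. To our knowledge, no earlier result recovers an optimal policy from a memoryless MC critic of an arbitrary history-dependent demonstrator.

**Successor Measures and Confounding.** For Markovian data, Theorem 3.3(2) follows from the successor representation (Dayan, 1993) and the performance difference lemma (Kakade & Langford, 2002). Thakoor et al. (2022) compose geometric-horizon models of Markov policies. Duffie & Glynn (2004) estimate Markov processes observed at random times. Confounding of learned predictors by omitted variables of the behavior policy is known (Rezende et al., 2020; Ortega et al., 2021). Expressing all behaviors as combinations of observed ones parallels the fundamental lemma for linear systems (Willems et al., 2005).

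**Borrowed Tools.** Lemma C.1 is the potential-shaping identity of Ng et al. (1999). Related decompositions underlie g-estimation (Robins, 2004) and direct advantage estimation (Pan & Schölkopf, 2024). Identity (3) is a Hardy-type identity, akin to the bound on the identity minus the Cesàro operator (Brown et al., 1965). A similar positivity property stabilizes on-policy TD (Tsitsiklis & Van Roy, 1997). Program (2) adapts the occupancy linear program (Manne, 1960; Zhan et al., 2022), and the last step of Theorem 3.5 uses model-based pessimism (Uehara & Sun, 2022).

## B Notation and Assumptions

Trajectories are infinite, and finite episodes are continued in an absorbing state. The demonstrator need not be stationary. If it is stationary, any independent law for $T$ gives the same hindsight pairs. Independent pairs are obtained by drawing one from each trajectory.

For $v:\mathcal S\to\mathbb R$, put

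$$(Pv)(z)=\sum_{s'}P(s'\mid z)v(s'),\qquad f_v(s,a)=v(s)-\gamma(Pv)(s,a).$$

Value functions $V^\pi\in[0,H]$ are unnormalized, so $J(\pi)=(1-\gamma)\langle\rho,V^\pi\rangle$.

The support of $\mu$ contains every pair that the demonstrator visits with positive probability, so it is closed under $N$. For $z$ outside it, define $N(\cdot\mid z)$ as the occupancy obtained by starting with $z$ and then acting uniformly. This extension is used only in the analysis.

## C Proofs of Theoretical Results

### C.1 Two Lemmas

**Lemma C.1.** *For every $v$, $(Nf_v)(s,a)=(1-\gamma)v(s)$. For every policy, $\langle d^\pi,f_v\rangle=(1-\gamma)\langle\rho,v\rangle$.*

*Proof.* By (1) and telescoping, $\mathbb E[\sum_{k\ge0}\gamma^kf_v(z_{t+k})\mid z_0,\dots,z_t]=v(s_t)$ under any policy. For the first claim, average over $t=T$ and histories with the given $z_T$. For rows outside the support, and for the second claim, take $t=0$. ∎

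**Lemma C.2.** *Let $m$ be admissible, $d\ge0$, and $\pi(a\mid s)\propto d(s,a)$. Then $|J(\pi)-\langle d,r\rangle|\le H\|d-mN\|_1$.*

*Proof.* Let $V=V^\pi$. The Bellman equation gives $\langle d,f_V\rangle=\langle d,r\rangle$. Lemma C.1 and admissibility give $\langle mN,f_V\rangle=(1-\gamma)\langle\rho,V\rangle=J(\pi)$. Subtract and use $|f_V|\le H$. ∎

### C.2 Proof of Theorem 3.3

**First, an Identity Along Each Trajectory.** Put $f_t=f(z_t)$ and $F_t=(1-\gamma)\sum_{k\ge0}\gamma^kf_{t+k}$. Since $F_t=(1-\gamma)f_t+\gamma F_{t+1}$, we have $f_t-F_t=\gamma(f_t-F_{t+1})$ and

$$F_t^2=(1-\gamma)f_t^2+\gamma F_{t+1}^2-\gamma(1-\gamma)(f_t-F_{t+1})^2 .$$

Therefore $(f_t-F_t)^2=\gamma f_t^2+\gamma H(\gamma F_{t+1}^2-F_t^2)$. Multiply by $(1-\gamma)\gamma^t$ and sum over $t$. The last term telescopes, giving

$$(1-\gamma)\sum_t\gamma^t(f_t-F_t)^2=\gamma(1-\gamma)\sum_t\gamma^tf_t^2-\gamma F_0^2.\tag{3}$$

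This holds for every bounded sequence, however it was generated.

**Second, Inversion.** We have $(f-Nf)(z)=\mathbb E[f_T-F_T\mid z_T=z]$. Jensen's inequality and the expectation of (3) give $\|f-Nf\|_\mu^2\le\gamma\|f\|_\mu^2$. Hence $N^{-1}=\sum_{j\ge0}(I-N)^j$ has norm at most $1/(1-\sqrt\gamma)\le2H$. Equation (1) gives $Q^\beta=NP$, which completes part 1. By Cauchy–Schwarz we also obtain

$$\langle f,Nf\rangle_\mu\ge(1-\sqrt\gamma)\|f\|_\mu^2\ge\|f\|_\mu^2/(2H).\tag{4}$$

**Third, the Coefficients.** Set $m^\pi=d^\pi N^{-1}$ on the support of $\mu$, and zero elsewhere. For every $f$,

$$\langle m^\pi,f\rangle=\langle d^\pi,N^{-1}f\rangle\le2H\sqrt{C_\pi}\,\|f\|_\mu.$$

Taking $f=m^\pi/\mu$ gives the norm bound. For every $v$, Lemma C.1 gives

$$(1-\gamma)\sum_{s,a}m^\pi(s,a)v(s)=\langle m^\pi N,f_v\rangle=\langle d^\pi,f_v\rangle=(1-\gamma)\langle\rho,v\rangle .$$

So $m^\pi$ is admissible, which proves part 2. For part 3, apply Lemma C.2 with $d=mN$ and every indicator reward. ∎

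### C.3 Proof of Theorem 3.4

**First, the Upper Bound.** The maximum in (2) is attained because $d$ ranges over a compact set and $\operatorname{pen}$ is a norm. The function $e_0$ is feasible in the definition of $\operatorname{pen}$, so

$$\|m\hat N-mN\|_1\le2\operatorname{pen}(m)\quad\text{for all }m.$$

Lemma C.2 then gives $J(\hat\pi)\ge\max\Phi$. Evaluating $\Phi$ at $(m^\pi,d^\pi)$ gives

$$\max\Phi\ge J(\pi)-4H\operatorname{pen}(m^\pi).$$

Every feasible $e$ satisfies $\|e\|_\mu\le\|e\sqrt{\hat\mu}\|_2+\|\sqrt\mu-\sqrt{\hat\mu}\|_2\le2\varepsilon$. Cauchy–Schwarz and Theorem 3.3(2) yield $\operatorname{pen}(m^\pi)\le4H\sqrt{C_\pi}\,\varepsilon$, which proves part 1.

**Second, Maximum Likelihood.** Let $\nu$ be the true pair law, and put $h(\nu')=\|\sqrt{\nu'}-\sqrt\nu\|_2$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\nu'$ has likelihood at least that of $\nu$ with probability at most $(1-h(\nu')^2/2)^n\le e^{-nh(\nu')^2/2}$. By a union bound, the maximizer satisfies $h(\hat\nu)\le\varepsilon$ with probability at least $1-\delta$.

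Fix $z$ and put $u=\sqrt{\nu(z,\cdot)}$ and $\hat u=\sqrt{\hat\nu(z,\cdot)}$. The reverse triangle inequality gives $\|u-\hat u\|_2\ge|\sqrt{\mu(z)}-\sqrt{\hat\mu(z)}|$. Projecting $\hat u$ onto the line through $u$ gives

$$\|u-\hat u\|_2^2\ge\hat\mu(z)\Big[1-\Big(\sum_y\sqrt{N(y\mid z)\hat N(y\mid z)}\Big)^2\Big]\ge\hat\mu(z)e_0(z)^2 .$$

The last step is Le Cam's inequality $\mathrm{TV}(p,q)^2\le1-(\sum\sqrt{pq})^2$. If $\mu(z)=0$, the two outer expressions are equal. Summing over $z$ proves part 2.

**Third, the Hard Instances.** Put $q=4/C$ and $\kappa=\min\{1/(4H),\,\varepsilon H\sqrt C/4\}\le1/16$. The states are $G$, $R$ and an absorbing state $X$. In instance $\sigma\in\{\pm1\}$:

- At $G$, action $\sigma$ moves to $R$ with probability $2\kappa$, and action $-\sigma$ moves to $X$ with probability $\kappa$. Otherwise the state remains $G$.
- At $R$, one action moves to $G$ and the other to $X$.

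The demonstrator acts uniformly. It starts at $G$ with probability $q$ and at $X$ otherwise. The task starts at $G$ and has $r=\mathbf 1[s=G]$.

Let $N_s$ be the demonstrator's occupancy from state $s$. These occupancies and $\mu$ do not depend on $\sigma$. With $U_R$ uniform on the two pairs at $R$, we have $N_R=(1-\gamma)U_R+\gamma(N_G+N_X)/2$. The two critics differ only in the rows at $G$, by

$$\pm\gamma\kappa(2N_R-N_G-N_X)=\pm\gamma\kappa(1-\gamma)(2U_R-N_G-N_X).$$

Their total variation distance there is at most $2\kappa/H$. Since $\mu(G)\le q$ and $q(2\kappa/H)^2\le\varepsilon^2$, the exact model of one instance is $\varepsilon$-accurate for both.

**Fourth, Coverage and Regret.** The policy that plays $\sigma$ at $G$ and returns from $R$ has $V(G)=H/(1+2\gamma\kappa)\ge8H/9$. Playing $-\sigma$ once loses $\gamma\kappa(2\gamma-1)V(G)\ge\kappa H/3$, so this policy is optimal.

We have $\mu(G)\ge q/(1+\frac32\kappa H)\ge8q/11$ and $\mu(R)=\gamma\kappa\mu(G)$. The optimal occupancy has $d(R)=2\gamma\kappa\,d(G)$. Its coverage coefficient is therefore at most $2(1+4\kappa)/\mu(G)\le4/q=C$.

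Now draw $\sigma$ uniformly and fix any policy. Realize transitions from $G$ using independent coins that, with probability $1-2\kappa$, keep the state at $G$ under either action. If the first $t$ coins do so, the history is independent of $\sigma$, and action $a_t$ is wrong with probability $1/2$. By the performance difference lemma, the average regret is at least

$$\frac{\kappa H}3\cdot\frac{1-\gamma}2\sum_t\gamma^t(1-2\kappa)^t=\frac{\kappa H}{6(1+2\gamma\kappa H)}\ge\frac{\kappa H}9.$$

Substituting $\kappa$ proves part 3. ∎

### C.4 Proof of Theorem 3.5

**First, the Estimator.** Put $\lambda=\gamma/(4H)\le1/16$ and $\iota=\log(2|\mathcal P||\Pi|/\delta)$. For $P',P''\in\mathcal P$ and $\pi\in\Pi$, let $v=V^\pi_{P'}/H\in[0,1]$ and $f=(P''-P')v$. For a pair $(z,y)$ with states $s_z,s_y$, define

$$\xi=v(s_y)-\gamma(P'v)(y)-(1-\gamma)v(s_z),\qquad W=f(z)\xi-\lambda f(z)^2 .$$

Retain $P'$ if $\sum_{i=1}^nW_i\le\iota/(2\lambda)$ for all $P''$ and $\pi$. Return the policy in $\Pi$ whose least value over retained kernels is largest, or any policy if none is retained.

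We have $|f|,|\xi|\le1$. Lemma C.1 gives $\mathbb E[\xi\mid z]=\gamma\,(N(P-P')v)(z)$.

**Second, the True Kernel Is Retained.** If $P'=P$, then $\mathbb E[\xi\mid z]=0$, and Hoeffding's lemma gives $\mathbb Ee^{2\lambda W}\le1$. Each test fails with probability at most $e^{-\iota}$. Hence $P$ is retained except with probability $\delta/2$.

**Third, Retained Kernels Are Accurate.** Fix $P'$ and $\pi$, and consider the test with $P''=P$. Now $\mathbb E[\xi\mid z]=\gamma(Nf)(z)$, so (4) gives $\mathbb EW\ge\lambda\|f\|_\mu^2$. Also $\mathbb EW^2\le2\|f\|_\mu^2$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get

$$\mathbb Ee^{-\lambda W/4}\le\exp(-\lambda^2\|f\|_\mu^2/8).$$

By Markov's inequality and a union bound, except with probability $\delta/2$, all $(P',\pi)$ satisfy

$$n\lambda^2\|f\|_\mu^2/8\le\iota+\tfrac\lambda4\textstyle\sum_iW_i.$$

If $P'$ is retained, this gives $\|f\|_\mu\le(3/\lambda)\sqrt{\iota/n}$.

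**Finally, Pessimism.** Lemma C.1 and the Bellman equation in $P'$ give

$$J_P(\pi)-J_{P'}(\pi)=\gamma H\langle d^\pi,f\rangle\le\gamma H\sqrt{C_\pi}\,\|f\|_\mu\le12H^2\sqrt{C_\pi\iota/n}.$$

Since $P$ is retained, $J_P(\hat\pi)\ge\min_{P'}J_{P'}(\hat\pi)\ge\min_{P'}J_{P'}(\pi)$, where the minima range over retained kernels. The claim follows. ∎

### C.5 Proof of Theorem 3.1

**First, the Family.** For $i=1,\dots,H$ there is a hub $h_i$ and a ring of states $(i,x)$ with $x\in\mathbb Z_H$. The goal $h_{H+1}$ is absorbing, and the task starts at $h_1$. Members are indexed by $\sigma\in\mathbb Z_H^H$.

Action $u\in\mathbb Z_H$ at $h_i$ leads to $(i,u+\sigma_i)$. Every ring state has actions *stay* and *advance*, the latter adding one to $x$. State $(i,0)$ also has an action *exit*, which leads to $h_{i+1}$.

The demonstrator starts uniformly at one of $h_1,(1,0),\dots,(H,0)$. If it starts on a ring, it exits at once. At a hub it chooses $u$ uniformly, advances $M$ times, and then stays forever. Here $M$ is independent, with

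$$\Pr(M\ge j)=\gamma^{-j}(1-j/H),\qquad0\le j\le H.$$

This is a valid tail function, because $(H-j-1)/(H-j)\le\gamma$ for $0\le j<H$.

**Second, the Critics Agree.** After a hub action, the hindsight goal lies $\min(M,K)$ steps beyond the entry point. Since $\Pr(\min(M,K)\ge j)=1-j/H$, the goal is uniform on the ring for every $u$ and $\sigma$.

The entry point is also uniform. Hence the trajectory with its hub action erased has a law independent of $\sigma$. These two facts show that $(\mu,Q^\beta)$ is independent of $\sigma$.

**Third, the Values.** The optimal policy plays $u=-\sigma_i$ and exits, so its value is $\gamma^{2H}\ge1/16$. Each pair it uses has $\mu\ge(1-\gamma)\gamma/(H(H+1))\ge1/(3H^3)$, which gives the coverage bound.

Draw $\sigma$ uniformly and fix any policy. Each hub is visited at most once, and on arrival $\sigma_i$ is independent of the history. The number of advances needed to reach the exit is therefore conditionally uniform on $\{0,\dots,H-1\}$. The average value is at most

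$$\gamma^{2H}\Big(\frac1H\sum_{j<H}\gamma^j\Big)^H=\gamma^{2H}(1-\gamma^H)^H\le(3/4)^H,$$

using $\gamma^H\ge1/4$. Some member has value at most this average. ∎

### C.6 Proof of Theorem 3.2

**First, the Instance.** Put

$$b=\log(1/\delta),\qquad p=\frac{\delta}{4b},\qquad\eta=\frac{11b}{\delta H},\qquad k=\frac1{9H\eta^2}.$$

Then $k/4=cH$ for a constant $c>0$ depending only on $\delta$. Take $H$ large enough that $\eta\le1/3$ and $k\ge4$.

Every run starts at the beginning of a corridor of $H$ states, which ends at a door. In the corridor, *safe* advances. The action *risky* falls into an absorbing trap with probability $b/H$ and otherwise advances. At the door, one action leads to the absorbing goal and the other to the trap.

The demonstrator draws a type $\theta\in\{0,1\}$ uniformly:

- Type 1 plays *risky* with probability $p(1+\eta)$ and always chooses the goal at the door.
- Type 0 plays *risky* with probability $p(1-\eta)$ and chooses the goal with probability $1-\delta$.

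Its failure probability is at most $pb+\delta/2<\delta$.

**Second, Common Contexts Do Not Reveal the Type.** Let $E$ be the event of visiting a given corridor context, with $\Pr(E)\ge e^{-k/4}$. Let $\alpha'\ge\alpha$ be its probabilities under the two types.

Let $L$ be the likelihood ratio of the history up to that time, with the type giving $\alpha'$ in the numerator. It is a product of at most $H$ factors $1+X_i$. Under the other type, each $X_i$ has conditional mean zero and $|X_i|\le3\eta$. Randomness in the summary does not change $L$. Hoeffding's lemma gives

$$\mathbb EL^k\le\mathbb Ee^{k\sum_iX_i}\le e^{9Hk^2\eta^2/2}=e^{k/2}.$$

By Hölder's inequality, $(\alpha')^k\le e^{k/2}\alpha^{k-1}$. Since $\alpha'\ge e^{-k/4}$, we obtain $(\alpha'/\alpha)^{k-1}\le e^{3k/4}$, and so $\alpha'/\alpha\le e<3$. Thus $\omega=\Pr(\theta=1\mid E)$ lies in $[1/4,3/4]$.

**Third, the Critic Prefers the Risky Action.** Let $u_\theta$ be the success probability of type $\theta$ after it has advanced from the current state. Comparing the remaining steps gives

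$$u_0/u_1\le(1-\delta)(1+4p\eta b/H)^H\le(1-\delta)e^{\delta/3}\le1-\delta/2.$$

Observing *safe* lowers $\omega$. Observing *risky* raises it by

$$\frac{2\eta\,\omega(1-\omega)}{1+\eta(2\omega-1)}\ge\frac{3\eta}{16}.$$

The trap reduces the success probability of *risky* by at most $u_1b/H$. Therefore

$$\Pr(\text{goal}\mid E,\text{risky})-\Pr(\text{goal}\mid E,\text{safe})\ge u_1\Big(\frac{3\eta\delta}{32}-\frac bH\Big)=\frac{u_1b}{32H}>0 .$$

All successful runs arrive at the same time, so discounting preserves this order. A successful greedy run that uses only contexts of mass at least $e^{-cH}$ must survive $H$ risky actions. This has probability at most $(1-b/H)^H\le\delta$. ∎

### C.7 Proof of Theorem 3.6

**First, the Instances.** The sequence $(p_{k+1})_{k\ge1}$ is not a multiple of $(p_k)_{k\ge1}$. Hence there is a finitely supported sequence $(B_k)_{k\ge1}$ with

$$\sum_k|B_k|=1,\qquad\sum_kB_kp_k=0,\qquad\sum_kB_kp_{k+1}=-\kappa<0.$$

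Put $q=\kappa/(\kappa+p_1)\in(0,1]$. The states are $h$, $o$, $+1$, $-1$ and an absorbing state $\bot$. In instance $\sigma\in\{\pm1\}$, action $u\in\{\pm1\}$ at $h$ leads to $w=\sigma u$ with probability $q$, and to $o$ otherwise. At $o$ one may wait or move to either of $\pm1$. Both of these states lead to $\bot$.

The demonstrator starts at $h$ and draws $u$ uniformly. If it reaches $o$, it draws $k$ with probability $|B_k|$ and waits. At time $k$ it takes the action leading to $\operatorname{sign}(B_k)\,w$.

**Second, the Pair Laws Agree.** The law of the trajectory after time zero does not depend on $\sigma$, so only the rows at $h$ can differ. Their lag-zero terms agree. Given $w$, the row's mass on "move to $w$" minus its mass on "move to $-w$" is

$$(1-q)\sum_kB_kp_k=0.$$

Its mass on state $w$ minus its mass on state $-w$ is

$$qp_1+(1-q)\sum_kB_kp_{k+1}=0.$$

The corresponding sums, and the masses on waiting and on $\bot$, do not depend on $w$. So the pair laws agree.

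For the task with start $h$ and goal $+1$, the optimal policy plays $u=\sigma$ and moves from $o$ to $+1$. It is covered, and the other first action loses $(1-\gamma)\gamma q>0$. ∎

### C.8 Proof of Corollary 3.7

Let $V=V^{\bar\beta}$, so that $A=r-f_V$. Lemma C.1 gives $Q_{\rm MC}=V+H\,NA$. The clone $\bar\beta$ has occupancy $\mu$, because both satisfy the same flow equation (cf. Derman & Strauch, 1966).

Differentiate the performance difference identity $J(\pi_\eta)-J(\bar\beta)=\langle d^{\pi_\eta},A\rangle$ at $\eta=0$. Since $A$ has mean zero under $\bar\beta$ at every state, the derivative is

$$\langle Q_{\rm MC},A\rangle_\mu=H\langle NA,A\rangle_\mu\ge\tfrac12\|A\|_\mu^2$$

by (4). Replacing $Q_{\rm MC}$ with the true action value $V+A$ gives $\|A\|_\mu^2$. ∎
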